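# A Global Quasi-Newton Algorithm for Nonlinear Semidefinite Programming without Bounds on the Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** The global convergence theorem of Correa and Ramírez for sequential semidefinite programming (S-SDP) assumes that the matrices of the subproblems, and their inverses, are bounded. We remove this assumption for a BFGS update that uses first derivatives only. For nonconvex problems with Lipschitz derivatives, either the multipliers are unbounded, or the merit function tends to $-\infty$, or the KKT residual tends to zero along a set of iterations of density one. In the last case, with a slightly relaxed Armijo rule, the whole sequence converges Q-superlinearly as soon as these iterations accumulate at a point with a unique multiplier, Lipschitz second derivatives and a strong second-order condition (without curvature term). Strict complementarity is not needed, and the Hessian of the Lagrangian may be indefinite. We also show that Powell's damped BFGS update, with backtracking factor $1/4$, can converge to a nonstationary point of a convex problem in two variables.

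**Key-words:** Nonlinear semidefinite programming, BFGS update, global convergence, superlinear convergence

**AMS Subject Classification:** 90C22, 90C53, 90C55.

## 1 Introduction

Our subject is the problem

$$(P)\qquad \text{minimize } f(x)\quad\text{subject to}\quad \mathcal A(x)\preceq 0,\quad h(x)=0,$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^p$, and $\mathcal A$ maps $\mathbb R^n$ to the symmetric matrices of order $m$. *Throughout the paper these functions are $C^1$ with Lipschitz derivatives.*

The S-SDP method linearizes the constraints and minimizes a quadratic model whose matrix $M_k$ stands for the Hessian of the Lagrangian. Correa and Ramírez [8] globalized it by an Armijo search on Han's penalty function [15]. Their main result [8, Theorem 13] has three alternatives: the multipliers are unbounded, the penalty function tends to $-\infty$, or the KKT residual tends to zero. It assumes that

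$$M_k\succ0,\qquad \{M_k\}\text{ and }\{M_k^{-1}\}\text{ are bounded}.\tag{1}$$

The local theorem that accompanies it ([12], [8, Theorem 11]) assumes that $M_k$ tends to the Hessian. A quasi-Newton formula guarantees neither property.

Later global results dispense with constraint qualifications [25, 19], but keep uniform eigenvalue bounds; see [19, Assumption 4.1(c)]. Fast convergence under weak regularity conditions is proved in [24, 13], and in [2] together with a globalization. These methods use second derivatives.

For quasi-Newton matrices, the closest results belong to classical nonlinear programming. Without constraints, BFGS with a Wolfe search converges on convex functions [20], can fail on nonconvex ones [9], and can be repaired by shifting the secant vector [17]. With constraints, global results exist for reduced Hessian methods [6] and for cautious updates [18]. For positive definite updates in the full space, Powell [22] and Byrd, Tapia and Zhang [7] prove R-superlinear convergence, assuming that the iterates converge. Augmented Lagrangian updates are locally Q-superlinear when the augmentation parameter exceeds a threshold [23], which is unknown in practice.

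We give a BFGS update whose augmentation parameter is the logarithm of the accumulated secant error, and we prove three results.

- The alternatives of [8, Theorem 13] hold without (1), from any $x_0$ and any $M_0\succ0$ (Theorem 6). The limit is taken along a set of iterations of density one, instead of all iterations, and it comes with a rate. A variant with elastic subproblems needs no constraint qualification.
- With a slightly relaxed line search, the same algorithm converges Q-superlinearly under uniqueness of the multiplier and the second-order condition of Section 2.2 (Theorem 7). No threshold has to be known.
- The standard update, Powell's damped formula [21], does not have the global property, even on convex problems satisfying Slater's condition (Proposition 5).

To our knowledge, the combination of the first two results is new even for nonlinear programming, and so is the third.

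Section 2 recalls the optimality conditions and derives three error bounds. Section 3 studies the BFGS formula by means of the trace-determinant function of Byrd and Nocedal [5]. Section 4 contains the counterexample, the algorithm and the convergence theorems.

### 1.1 Notations

We write $\lambda_1(A)$ for the largest eigenvalue of a symmetric matrix, $\|A\|_{Fr}$ for its Frobenius norm, and $a_+=\max\{a,0\}$. The Jacobian of $h$ is $\nabla h(x)$. The differential of $\mathcal A$ is $D\mathcal A(x)$, with adjoint $D\mathcal A(x)^*$. Multipliers are pairs $Y=(Z,\lambda)$ with $Z\succeq0$, and we set

$$|Y|=\max\{Tr(Z),\|\lambda\|\},\qquad \mathcal Y_\sigma=\{Y: Z\succeq0,\ |Y|\le\sigma\}.$$

A set $\mathcal K\subseteq\mathbb N$ has *density one* if it contains $K-o(K)$ of the first $K$ integers. The letter $C$ denotes positive constants that do not depend on the iteration and may change from line to line.

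## 2 Optimality Conditions and Error Bounds

The Lagrangian, the constraint violation and the Han penalty function are

$$L(x,Y)=f(x)+Tr(Z\mathcal A(x))+\lambda^Th(x),\qquad v(x)=\lambda_1(\mathcal A(x))_++\|h(x)\|,\qquad \theta_\sigma=f+\sigma v .$$

### 2.1 First order conditions

A feasible point $x_*$ is a KKT point, with multiplier $Y_*$, if $Z_*\succeq0$, $\nabla_xL(x_*,Y_*)=0$ and $Tr(Z_*\mathcal A(x_*))=0$. The last equality is equivalent to $Z_*\mathcal A(x_*)=0$.

For every symmetric matrix $A$ and every vector $b$,

$$\sigma\big(\lambda_1(A)_++\|b\|\big)=\max_{Y\in\mathcal Y_\sigma}\{Tr(ZA)+\lambda^Tb\}.\tag{2}$$

For $Y\in\mathcal Y_\sigma$ we may therefore define a gap and a residual by

$$g(x,Y)=\theta_\sigma(x)-L(x,Y)\ge0,\qquad R(x,Y)^2=\|\nabla_xL(x,Y)\|^2+g(x,Y).$$

If $|Y|\le\sigma-\bar\sigma$ with $\bar\sigma>0$, the gap controls feasibility and complementarity:

$$\bar\sigma\, v(x)\le g(x,Y),\qquad -g(x,Y)\le Tr(Z\mathcal A(x))\le\sigma v(x).\tag{3}$$

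A point $x$ is *stationary for $v$* if $d=0$ minimizes $\lambda_1(\mathcal A(x)+D\mathcal A(x)d)_++\|h(x)+\nabla h(x)d\|$.

A feasible point $\bar x$ is an *approximate KKT point* (cf. [1]) if there are $x_j\to\bar x$, multipliers $Y_j$, and matrices $B_j\preceq0$ tending to $\mathcal A(\bar x)$, such that $\nabla_xL(x_j,Y_j)\to0$ and $Tr(Z_jB_j)=0$.

Robinson's constraint qualification fails at a feasible point $\bar x$ if there is $(W,\eta)\neq0$ with $W\succeq0$, $Tr(W\mathcal A(\bar x))=0$ and $D\mathcal A(\bar x)^*W+\nabla h(\bar x)^T\eta=0$ (see [4]).

### 2.2 Second-order condition

Define the symmetric matrices $Q(x,Z)$ and $P(x,Z)$ by

$$d^TQ(x,Z)d=\|\nabla h(x)d\|^2+\|Z\,(D\mathcal A(x)d)\,Z\|_{Fr}^2,\qquad P=\frac{Q}{1+Tr(Q)} .$$

The map $P$ is locally Lipschitz, and $0\preceq P\preceq I$.

We say that a KKT point $x_*$ satisfies **hypothesis (H)** if the data have Lipschitz second derivatives near $x_*$, the multiplier $Y_*$ is unique, and $H=\nabla^2_{xx}L(x_*,Y_*)$ verifies

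$$d^THd>0\quad\text{for all }d\ne0\text{ such that }\nabla h(x_*)d=0\text{ and } Z_*(D\mathcal A(x_*)d)Z_*=0.\tag{4}$$

The subspace in (4) is the kernel of $P_*=P(x_*,Z_*)$. By Finsler's lemma, there are $c_*,\kappa>0$ such that

$$H+cP_*\succeq\kappa I\qquad\text{for all }c\ge c_*.\tag{5}$$

**Remark 1** Under strict complementarity, (4) is exactly the second-order sufficient condition of [8], by [8, Proposition 2]. Otherwise it is a strong form of that condition. As in [8], it has no term for the curvature of the cone. Convex conic subproblems can lose superlinear convergence when that term is essential [11].

If $\mathcal A$ is block diagonal, all multipliers below can be taken block diagonal, and uniqueness is needed only among such multipliers. The proofs do not change. This covers nonlinear programming, where (4) is the usual strong second-order condition.

**Proposition 1** *Let $x_*$ satisfy (H) and let $\sigma>|Y_*|$. There are $C>0$, $\rho\in(0,1]$ and a neighborhood $V$ of $x_*$ such that, for all $x\in V$ and $Y\in\mathcal Y_\sigma$,*

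$$\|x-x_*\|^2\le C\,(\theta_\sigma(x)-\theta_\sigma(x_*)),\tag{6}$$

$$\|Y-Y_*\|\le C\,(R(x,Y)+\|x-x_*\|)^\rho,\tag{7}$$

$$\theta_\sigma(x)-\theta_\sigma(x_*)\le C\,R(x,Y)^2.\tag{8}$$

**Proof.** Put $e=x-x_*$, $E=\theta_\sigma(x)-\theta_\sigma(x_*)$ and $g_*=g(x,Y_*)$. The matrix $B=v(x)I-\mathcal A(x)$ is positive semidefinite, and (3) gives $v(x)\le Cg_*$ and $Tr(Z_*B)\le Cg_*$. Since $\|Z_*BZ_*\|_{Fr}\le\lambda_1(Z_*)Tr(Z_*B)$, we have

$$\|h(x)\|+\|Z_*\mathcal A(x)Z_*\|_{Fr}\le Cg_*.$$

Expanding at $x_*$ yields $e^TP_*e\le C(g_*+\|e\|^2)^2$. Then, by (5),

$$E=g_*+\tfrac12e^THe+o(\|e\|^2)\ge g_*+\tfrac\kappa2\|e\|^2-C(g_*+\|e\|^2)^2+o(\|e\|^2).$$

As $g_*\to0$ when $x\to x_*$, we obtain $g_*+\|e\|^2\le CE$ near $x_*$. This proves (6), and also

$$e^THe\ge-c_*e^TP_*e\ge-CE^2.\tag{9}$$

For (7) we use the Łojasiewicz inequality [3, Corollary 2.6.7]. It states that if $\phi_1,\phi_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $\phi_2$ vanishes wherever $\phi_1$ does, then $|\phi_2|\le C|\phi_1|^\rho$ for some $\rho\in(0,1]$. On $\mathcal Y_\sigma$, take

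$$\phi_1(Y)=\|\nabla_xL(x_*,Y)\|+g(x_*,Y),\qquad \phi_2(Y)=\|Y-Y_*\|.$$

The only zero of $\phi_1$ is $Y_*$. Moreover $\phi_1(Y)\le R+R^2+C\|e\|$, where $R=R(x,Y)$. This gives (7) when $R\le1$. When $R>1$, (7) holds because $\mathcal Y_\sigma$ is bounded.

Finally, a Taylor expansion at $x$ gives

$$\theta_\sigma(x_*)\ge L(x_*,Y)\ge L(x,Y)-\nabla_xL(x,Y)^Te+\tfrac12e^THe-C(\|e\|+\|Y-Y_*\|)\|e\|^2 .$$

With (6) and (9), this becomes

$$E\le R^2+CR\sqrt E+C\,(E+\|e\|+\|Y-Y_*\|)\,E .$$

By (7), we can choose $\delta>0$ and $V$ so that the last term is at most $E/2$ whenever $R\le\delta$. In that case (8) follows. If $R>\delta$, then (8) holds because $E$ is bounded on $V$. ■

## 3 Quasi-Newton Matrices

Let $M\succ0$, let $s,u$ be vectors with $s^Tu>0$, and let $\mu\in[4/5,1]$. The damped BFGS formula is

$$M^+=M-\frac{Mss^TM}{s^TMs}+\frac{rr^T}{s^Tr},\qquad r=\mu u+(1-\mu)Ms.\tag{10}$$

The value $\mu=1$ gives the ordinary formula. It is classical that $M^+\succ0$ and $\det M^+=\det M\cdot s^Tr/s^TMs$.

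We measure $M$ only along $s$, through the numbers

$$q(M,s)=\frac{s^TMs}{\|s\|^2}\ \le\ t(M,s)=\frac{\|Ms\|^2}{s^TMs},\qquad \omega(M,s)=\frac{\min\{1,q\}}{\max\{1,t\}}\in(0,1].$$

They do not change when $s$ is rescaled.

### 3.1 One update

For $G\succ0$ we define

$$\Psi_G(M)=Tr(G^{-1}M)-\log\det(G^{-1}M)-n\ \ge0,\qquad \chi_G(s,u)=\frac{u^TG^{-1}u}{s^Tu}-\log\frac{s^Tu}{s^TGs}-1 .$$

The function $\Psi$ and the identity behind (11) are due to Byrd and Nocedal [5].

**Lemma 2** *Suppose that $\kappa I\preceq G\preceq\Lambda I$, with $\kappa>0$ and $\Lambda\ge1$. Then*

$$\Psi_G(M^+)\le\Psi_G(M)+\mu\,\big(\chi_G(s,u)-\chi_G(s,Ms)\big),\tag{11}$$

$$\frac1{36\Lambda^2}\min\Big\{1,\frac{\|u-Gs\|^2}{\|s\|^2}\Big\}\le\chi_G(s,u)\le\frac{\|u-Gs\|^2}{\kappa\, s^Tu},\tag{12}$$

$$\log\frac1{\omega(M,s)}\le\chi_G(s,Ms)+1+\log\frac{\Lambda^2}{\kappa}.\tag{13}$$

**Proof.** Taking traces and determinants in (10) gives

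$$\Psi_G(M^+)-\Psi_G(M)=\chi_G(s,r)-\chi_G(s,Ms).$$

The function $\chi_G(s,\cdot)$ is convex on $\{u:s^Tu>0\}$, so (11) follows.

Put $a=s^Tu/s^TGs$, $\chi=\chi_G(s,u)$ and $\|z\|_*^2=z^TG^{-1}z$. Expanding the squares shows that

$$\chi=\frac{\|u-Gs\|_*^2}{s^Tu}+\Big(1-\frac1a-\log a\Big)=\frac{\|u-aGs\|_*^2}{s^Tu}+(a-1-\log a).$$

The first parenthesis is nonpositive, which gives the upper bound in (12). The second is nonnegative.

The lower bound is trivial if $\chi>1$. If $\chi\le1$, then $a\le4$, and so $a-1-\log a\ge(a-1)^2/32$. Hence

$$\|u-Gs\|_*^2=\|u-aGs\|_*^2+(a-1)^2s^TGs\le(4+32)\,\chi\, s^TGs,$$

and therefore $\|u-Gs\|^2\le36\Lambda^2\chi\|s\|^2$.

To prove (13), let $b=t/\Lambda$. Since $b-\log b\ge|\log b|$ for all $b>0$,

$$\chi_G(s,Ms)+1\ge b-\log\frac q\kappa=b-\log b+\log\frac tq-\log\frac\Lambda\kappa\ge|\log t|+\log\frac tq-\log\frac{\Lambda^2}\kappa .$$

Finally, $\log(1/\omega)\le|\log t|+\log(t/q)$ in each of the cases $1\le q$, $q<1\le t$ and $t<1$. ■

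### 3.2 A sequence of updates

**Proposition 3** *For $k\ge k_0$, let $M_{k+1}$ be obtained by (10) from $(M_k,s_k,u_k,\mu_k)$. Suppose that, with $\ell_k=\log(3+k)$,*

$$s_k^Tu_k\ge\frac{\|s_k\|^2}{C\ell_k}>0,\qquad\|u_k\|\le C\ell_k\|s_k\|.\tag{14}$$

*Then the numbers $\omega_k=\omega(M_k,s_k)$ satisfy*

$$\sum_{k_0\le k<K}\log\frac1{\omega_k}\le8K\log\ell_K+O(K).\tag{15}$$

**Proof.** Fix $K$ and take $G=\ell_K^3I$. By (14) and the definition of $\chi_G$, we have $\chi_G(s_k,u_k)\le4\log\ell_K+C$ for $k_0\le k<K$. Also $\Psi_G(M_{k_0})=O(\log\ell_K)$. We sum (11) over $k$. Since $\Psi_G\ge0$, $\chi_G\ge0$ and $\mu_k\in[4/5,1]$, this gives

$$\sum_{k_0\le k<K}\chi_G(s_k,M_ks_k)\le5K\log\ell_K+O(K).$$

It remains to apply (13) with $\kappa=\Lambda=\ell_K^3$. ■

## 4 Sequential Semidefinite Programming

At an iterate $x_k$, put

$$\mathcal A_k(d)=\mathcal A(x_k)+D\mathcal A(x_k)d,\quad h_k(d)=h(x_k)+\nabla h(x_k)d,\quad v_k(d)=\lambda_1(\mathcal A_k(d))_++\|h_k(d)\|.$$

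The tangent problem of [8], and its elastic form in the manner of Fletcher [14], are

$$(T_k)\qquad\text{minimize }\nabla f(x_k)^Td+\tfrac12d^TM_kd\quad\text{subject to }\mathcal A_k(d)\preceq0,\ h_k(d)=0,$$

$$(T_k')\qquad\text{minimize }\nabla f(x_k)^Td+\tfrac12d^TM_kd+\sigma_kv_k(d).$$

For $M_k\succ0$, problem $(T_k')$ always has a unique solution $d_k$. By (2), it is characterized by the existence of $Y_{k+1}\in\mathcal Y_{\sigma_k}$ such that

$$\nabla_xL(x_k,Y_{k+1})+M_kd_k=0,\tag{16a}$$

$$Tr(Z_{k+1}\mathcal A_k(d_k))+\lambda_{k+1}^Th_k(d_k)=\sigma_kv_k(d_k).\tag{16b}$$

A KKT pair of $(T_k)$ satisfies (16) for every $\sigma_k\ge|Y_{k+1}|$. Conversely, if (16) holds with $|Y_{k+1}|<\sigma_k$, then $v_k(d_k)=0$ and $(d_k,Y_{k+1})$ is a KKT pair of $(T_k)$.

Fix $w,\beta\in(0,1)$ and $\nu\ge0$, and let $\Delta_k=\nabla f(x_k)^Td_k+\sigma_k(v_k(d_k)-v(x_k))$. The step length $\alpha_k$ is the first $\alpha\in\{1,\beta,\beta^2,\dots\}$ such that

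$$\theta_{\sigma_k}(x_k+\alpha d_k)\le\theta_{\sigma_k}(x_k)+w\alpha\Delta_k+\nu\big(\exp(-\sqrt k)-\alpha^2\|d_k\|^2\big).\tag{17}$$

For $\nu=0$ this is the Armijo rule of [8]. The additional term, modelled on [16], will remove the Maratos effect. We write

$$s_k=\alpha_kd_k,\quad x_{k+1}=x_k+s_k,\quad R_k=R(x_k,Y_{k+1}),\quad y_k=\nabla_xL(x_{k+1},Y_{k+1})-\nabla_xL(x_k,Y_{k+1}),$$

and we let $q_k,t_k,\omega_k$ be the values of $q,t,\omega$ at $(M_k,d_k)$.

**Proposition 4** *Let the $M_k$ be arbitrary positive definite matrices, and let (16) hold. Then every line search terminates. Suppose that $\sigma_k=\sigma$ and $d_k\ne0$ for $k\ge k_0$. Then, for these $k$,*

$$\alpha_k\ge\min\{1,q_k\}/C,\qquad\alpha_k=1\ \text{ if }\ C\|d_k\|^2\le\nu\exp(-\sqrt k),\tag{18}$$

$$\theta_\sigma(x_{k+1})\le\theta_\sigma(x_k)-\omega_kR_k^2/C-\nu\|s_k\|^2+\nu\exp(-\sqrt k).\tag{19}$$

*Hence either $\theta_\sigma(x_k)\to-\infty$, or $\theta_\sigma(x_k)$ converges and $\sum_k(\omega_kR_k^2+\nu\|s_k\|^2)<\infty$.*

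**Proof.** Multiplying (16a) by $d_k$ and using (16b), we find

$$-\Delta_k=d_k^TM_kd_k+g(x_k,Y_{k+1}).$$

If $d_k=0$, then $\Delta_k=0$ and $\alpha_k=1$. Otherwise $-\Delta_k\ge q_k\|d_k\|^2$ and $-\Delta_k\ge R_k^2/\max\{1,t_k\}$.

The derivatives are Lipschitz and $v_k$ is convex. So there is $\Gamma>0$, depending only on $\sigma_k$, such that for $\alpha\in[0,1]$

$$\theta_{\sigma_k}(x_k+\alpha d_k)\le f(x_k)+\alpha\nabla f(x_k)^Td_k+\sigma_kv_k(\alpha d_k)+\Gamma\alpha^2\|d_k\|^2\le\theta_{\sigma_k}(x_k)+\alpha\Delta_k+\Gamma\alpha^2\|d_k\|^2.$$

Thus (17) holds whenever

$$(\Gamma+\nu)\alpha^2\|d_k\|^2\le(1-w)\alpha q_k\|d_k\|^2+\nu\exp(-\sqrt k).$$

This proves termination and (18). It follows that $-\alpha_k\Delta_k\ge\omega_kR_k^2/C$, which gives (19). The last assertion is obtained by summing (19). ■

Under (1) the numbers $\omega_k$ are bounded away from zero, so Proposition 4 and (3) give back the limits in [8, Theorem 13].

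### 4.1 Powell's update in the convex case

Powell's update [21] is (10) with $u=y_k$. It takes $\mu=1$ if $s^Ty\ge\frac15s^TMs$, and $\mu=\frac45s^TMs/(s^TMs-s^Ty)$ otherwise. It is defined whatever the sign of $s^Ty$. When $y=0$ it reads

$$M^+=M-\frac45\,\frac{Mss^TM}{s^TMs}.\tag{20}$$

**Proposition 5** *Consider the algorithm of [8] (subproblems $(T_k)$ and $\nu=0$) with Powell's update, $\beta=1/4$ and any $w\in(0,1)$. There are a convex problem $(P)$ with $n=m=2$ and no equality constraints, an initial point and an initial matrix with the following properties. The problem has a unique solution, and the multipliers and the matrices $M_k$ are bounded. The iterates are feasible and converge to a strictly feasible point at which $\nabla f\neq0$.*

**Proof.** Write $x=(\xi,\zeta)$ and take

$$f(x)=\zeta+4\min\{\xi,0\}^2,\qquad\mathcal A(x)=diag\big(\varphi_0(\xi)-\zeta-1,\ \varphi_1(\xi)-\zeta-1\big).$$

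The functions $\varphi_i$ will be convex with Lipschitz derivatives, zero for $\xi\le0$ and positive for $\xi>0$. The unique solution is then $(0,-1)$. We construct a run that converges to $(0,0)$. Its iterations are numbered from a large index, which is harmless because $\nu=0$.

*The matrices.* Let

$$F=diag(2,\sqrt5/2),\qquad b=\frac{\sqrt5}4,\qquad z=\frac{15}{15-\sqrt5}>1,\qquad a=\begin{pmatrix}1\\1\end{pmatrix},\qquad \pi=\begin{pmatrix}z\\1-z\end{pmatrix}.$$

Define $\hat M=\frac45\sum_{j\ge0}F^{-j}\pi\pi^TF^{-j}$. This matrix is positive definite, since $\pi$ and $F^{-1}\pi$ are independent. Its entries are $\frac45\pi_i\pi_j/(1-1/(F_{ii}F_{jj}))$. The equalities

$$\tfrac43z+\tfrac{5+\sqrt5}4(1-z)=\tfrac54=\tfrac{5+\sqrt5}4z+5(1-z)$$

show that $\hat Ma=\pi$. We also have $a^T\pi=1$ and $F^{-1}\hat MF^{-1}=\hat M-\frac45\pi\pi^T$. Consequently the bounded matrices $M_k=F^{-k}\hat MF^{-k}$ obey (20) when $s_k$ is parallel to $F^ka$.

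*The steps.* For large $k$, the equation $\rho(1-\rho)(5/4)^k=1+\rho(z-1)$ has a root $\rho_k\in(1/2,1)$, and $\rho_k\to1$. Put

$$d_k=-\rho_k\big(5^{k/2},(5/4)^k\big)^T,\qquad z_k=1+\rho_k(z-1),\qquad\varepsilon_k=\frac{\rho_kz}{z_k}\,b^k=(1+o(1))\,b^k.$$

Then $d_k$ is parallel to $F^ka$, and $M_kd_k=-\rho_k(zb^k,1-z)^T$. Using $z_k-\rho_kz=1-\rho_k$, we obtain

$$\begin{pmatrix}0\\1\end{pmatrix}+z_k\begin{pmatrix}\varepsilon_k\\-1\end{pmatrix}+M_kd_k=0,\qquad(\varepsilon_k,-1)\,d_k=1.\tag{21}$$

Let $x_k=(\xi_k,\zeta_k)=\sum_{j\ge k}\rho_j(b^j,b^{2j})$. Then $x_{k+1}=x_k+4^{-k}d_k$ and $x_k\to0$.

*The constraints.* For each large $k\equiv i\pmod 2$ we require

$$\varphi_i(\xi_k)=\zeta_k,\qquad\varphi_i'=\varepsilon_k\ \text{ on }[\xi_{k+1},\xi_k].$$

On the interval $[\xi_{k+2},\xi_{k+1}]$, which has length $\rho_{k+1}b^{k+1}$, the derivative $\varphi_i'$ must then rise from $\varepsilon_{k+2}$ to $\varepsilon_k$ with mean value

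$$\frac{\zeta_k-\zeta_{k+2}-\varepsilon_k\rho_kb^k}{\rho_{k+1}b^{k+1}}=(b+o(1))\,b^k .$$

We take $\varphi_i'$ continuous, and affine on each half of this interval. The prescribed mean forces the midpoint value $(2b-\frac{1+b^2}2+o(1))\,b^k$. Since $b^2<2b-\frac{1+b^2}2<1$, both slopes are positive for large $k$, and they are bounded uniformly in $k$. We extend $\varphi_i$ affinely to the right, and by zero for $\xi\le0$. It has the announced properties.

*The subproblems.* Let $k$ be large and $i\equiv k\pmod2$. At $x_k$, constraint $i$ has value $-1$ and gradient $(\varepsilon_k,-1)$. The other constraint has value $-1+o(1)$ and gradient $(\varepsilon_{k-1},-1)$. Its linearization is negative at $d_k$, because

$$(\varepsilon_{k-1},-1)\,d_k=-\rho_k5^{k/2}(\varepsilon_{k-1}-b^k)<0 .$$

By (21), $d_k$ solves $(T_k)$. The only nonzero entry of $Z_{k+1}$ is the diagonal entry $z_k\le z$ belonging to constraint $i$. Both $f$ and that constraint are affine on $[x_k,x_{k+1}]$, with the same gradients at the two endpoints. Hence $y_k=0$, and Powell's update produces $M_{k+1}$.

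*The line search.* The step length $4^{-k}$ is acceptable, because $x_k$ and $x_{k+1}$ are feasible and $f(x_{k+1})=f(x_k)+4^{-k}\Delta_k$.

Since $\xi_k/b^k\to1/(1-b)<3$, the first coordinate of $x'=x_k+4^{1-k}d_k$ is at most $-b^k$ for large $k$. Therefore

$$\theta_{\sigma_k}(x')\ge f(x')\ge\zeta_k-4\rho_kb^{2k}+4b^{2k}>f(x_k)=\theta_{\sigma_k}(x_k).$$

This trial is rejected, and by convexity of $f$ so are all longer ones. Thus $\alpha_k=4^{-k}$, and the algorithm generates $\{x_k\}$. ■

### 4.2 The algorithm and its global convergence

Choose $x_0$, $M_0\succ0$, $\bar\sigma>0$ and an initial penalty parameter larger than $\bar\sigma$. Set $S_0=0$. Iteration $k$ is as follows.

**Step 1** Compute $d_k$, $Y_{k+1}$ and the penalty parameter by one of two variants, fixed for the whole run.

- *Variant A*, as in [8]. Compute a KKT pair $(d_k,Y_{k+1})$ of $(T_k)$, which is assumed to exist. If $\sigma_{k-1}\ge|Y_{k+1}|+\bar\sigma$, set $\sigma_k=\sigma_{k-1}$. Otherwise set $\sigma_k=\max\{1.5\sigma_{k-1},|Y_{k+1}|+\bar\sigma\}$.
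- *Variant B.* Compute $(d_k,Y_{k+1})$ from $(T_k')$. If $\|M_kd_k\|+\|d_k\|\le1/\sigma_k$ and $|Y_{k+1}|>\sigma_k-\bar\sigma$, set $\sigma_{k+1}=2\sigma_k$. Otherwise set $\sigma_{k+1}=\sigma_k$.

**Step 2** If $d_k=0$ and $v(x_k)=0$, stop: $x_k$ is a KKT point. If $d_k=0$ and $v(x_k)>0$, go to the next iteration with $x_k,M_k,S_k$ unchanged.

**Step 3** Compute $\alpha_k$ by (17) and set $x_{k+1}=x_k+\alpha_kd_k$.

**Step 4** Set $c_k=\log(3+S_k)$ and

$$u_k=y_k+c_kP(x_k,Z_{k+1})s_k+\gamma_ks_k,$$

where $\gamma_k$ is the least nonnegative number for which $s_k^Tu_k\ge\|s_k\|^2/c_k$. Obtain $M_{k+1}$ from (10), with any $\mu_k\in[4/5,1]$.

**Step 5** Set $S_{k+1}=S_k+\tau_k$, where

$$\tau_k=1\ \text{ if }\gamma_k>0,\qquad\tau_k=\min\Big\{1,\frac{\|u_k-M_ks_k\|^2}{\|s_k\|^2}\Big\}\ \text{ if }\gamma_k=0.$$

Variant A with $\nu=0$ is the algorithm of [8], completed by a rule for $M_k$. The term $c_kPs_k$ is a semidefinite version of the augmentation in [23, 7], and the shift $\gamma_ks_k$ follows [17]. The new ingredient is Step 5, which controls both.

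**Theorem 6** *Suppose that $f$, $h$ and $\mathcal A$ have Lipschitz derivatives and that the algorithm does not stop. For either variant and any $\nu\ge0$, one of the following situations occurs.*

1. *$\sigma_k\to\infty$ and $\{Y_{k+1}\}$ is unbounded. In variant B, let $\bar x$ be any cluster point of the iterates at which $\sigma_k$ is doubled. Then either $\bar x$ is infeasible and stationary for $v$, or it is an approximate KKT point at which Robinson's condition fails.*

2. *$\sigma_k=\sigma$ for all large $k$. In this case either*

   *(a) $\theta_\sigma(x_k)\to-\infty$, or*

   *(b) there is a set $\mathcal K$ of density one along which $|Y_{k+1}|\le\sigma-\bar\sigma$, $R_k\to0$, and*

$$\nabla_xL(x_k,Y_{k+1})\to0,\quad h(x_k)\to0,\quad\lambda_1(\mathcal A(x_k))_+\to0,\quad Tr(Z_{k+1}\mathcal A(x_k))\to0.\tag{22}$$

*In case 2(b), moreover, $\min\{R_k^2:k\in\mathcal K,\ k<K\}=O((\log K)^9/K)$.*

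**Proof.** 1) Each change multiplies the penalty parameter by at least $1.5$. A change occurs only if $|Y_{k+1}|+\bar\sigma$ exceeds the old value. So if there are infinitely many changes, then $\sigma_k\to\infty$ and the multipliers are unbounded.

In variant B, take a subsequence of doubling iterations along which $x_k\to\bar x$ and $Y_{k+1}/\sigma_k\to(W,\eta)$. Along it, $d_k\to0$ and $\nabla_xL(x_k,Y_{k+1})\to0$. Also $|(W,\eta)|=1$. Dividing (16) by $\sigma_k$ and passing to the limit gives

$$D\mathcal A(\bar x)^*W+\nabla h(\bar x)^T\eta=0,\qquad Tr(W\mathcal A(\bar x))+\eta^Th(\bar x)=v(\bar x).$$

By (2), $\bar x$ is stationary for $v$.

If $\bar x$ is feasible, these equalities show that Robinson's condition fails. In that case the matrices $B_k=\mathcal A_k(d_k)-\lambda_1(\mathcal A_k(d_k))_+I\preceq0$ tend to $\mathcal A(\bar x)$. Equation (16b) forces equality in

$$Tr(Z_{k+1}\mathcal A_k(d_k))\le Tr(Z_{k+1})\,\lambda_1(\mathcal A_k(d_k))_+\le\sigma_k\lambda_1(\mathcal A_k(d_k))_+.$$

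Hence $Tr(Z_{k+1}B_k)=0$, and $\bar x$ is an approximate KKT point.

2) Suppose that $\sigma_k=\sigma$ for $k\ge k_0\ge1$ and that (a) fails. If $d_k=0$ and $v(x_k)>0$, then we are in variant B, and (16b) gives $|Y_{k+1}|=\sigma_k$, which causes a doubling. Hence $d_k\ne0$ for $k\ge k_0$. Proposition 4 now gives $\sum\omega_kR_k^2<\infty$.

Since $|Y_{k+1}|\le\sigma$, we have $\|y_k\|\le C\|s_k\|$, and therefore $\gamma_k\le C$. Thus

$$s_k^Tu_k\ge\|s_k\|^2/c_k,\qquad\|u_k\|\le Cc_k\|s_k\|.\tag{23}$$

As $S_k\le k$, we have $1\le c_k\le\ell_k$. So (14) holds, and with it (15). Define

$$\mathcal K=\{k\ge k_0:\ \omega_k\ge k^{-1/8},\ R_k\le k^{-1/4}\}.\tag{24}$$

We count the indices $k\in[k_0,K)$ outside $\mathcal K$.

- An index $k\ge\sqrt K$ with $\omega_k<k^{-1/8}$ contributes at least $(\log K)/16$ to the sum (15), whose terms are nonnegative. There are $O(K\log\log K/\log K)$ such indices.
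- An index with $\omega_k\ge k^{-1/8}$ and $R_k>k^{-1/4}$ contributes at least $K^{-5/8}$ to $\sum\omega_kR_k^2$. There are $O(K^{5/8})$ such indices.

The remaining ones are smaller than $\sqrt K$. Hence $\mathcal K$ has density one.

Along $\mathcal K$ we have $\|M_kd_k\|\le R_k\to0$ and $\|d_k\|\le R_k/q_k\le R_k/\omega_k\to0$. In variant B no doubling occurs, so $|Y_{k+1}|\le\sigma-\bar\sigma$ on $\mathcal K$ once finitely many indices are removed. In variant A this inequality always holds. The limits (22) now follow from (3).

Finally, apply Jensen's inequality to the $K-o(K)$ indices of $\mathcal K$ below $K$. By (15), the sum of their $\omega_k$ is at least $K/(\log K)^9$ for large $K$. Since $\sum\omega_kR_k^2<\infty$, the rate follows. ■

**Remark 2** The proof uses the update only through (14). Suppose that $(P)$ is convex and that $f$ is *strongly* convex. Then $s_k^Ty_k\ge\|s_k\|^2/C$, Powell's factor $\mu_k$ lies in $[4/5,1]$, and (14) holds with $u_k=y_k$ once $\sigma_k$ is constant. So Theorem 6 is also true for Powell's update on such problems. By Proposition 5, strong convexity cannot be weakened to convexity.

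### 4.3 Superlinear convergence

**Theorem 7** *In case 2(b) of Theorem 6, with $\mathcal K$ given by (24), let $x_*$ be a cluster point of $\{x_k\}_{k\in\mathcal K}$ that satisfies (H). Suppose that $\nu>0$, or that $x_k\to x_*$. Then $(x_k,Y_{k+1})\to(x_*,Y_*)$, the limits (22) hold along the whole sequence, $\{c_k\}$ is bounded, and*

$$\|x_k+d_k-x_*\|=o(\|x_k-x_*\|).\tag{25}$$

*If $\nu>0$, then $\alpha_k=1$ for all large $k$, so that $x_k\to x_*$ Q-superlinearly.*

**Proof.** Write $e_k=x_k-x_*$ and $E_k=\theta_\sigma(x_k)-\theta_\sigma(x_*)$. All estimates below are meant for large $k$.

1) *Convergence of the iterates.* Along a subsequence of $\mathcal K$ on which $x_k\to x_*$, every cluster point of $\{Y_{k+1}\}$ is a multiplier for $x_*$, by (22). Hence $|Y_*|\le\sigma-\bar\sigma$, and Proposition 1 applies. By Proposition 4, $E_k\to0$.

If $\nu>0$, we also have $s_k\to0$. Take a closed ball in $V$ with center $x_*$ and radius $\delta$. If $k$ is large and $x_k$ lies in this ball, then $\|e_k\|\le\delta/2$ by (6), and $\|s_k\|\le\delta/2$. So $x_{k+1}$ lies in the ball as well. The sequence therefore stays in the ball, and (6) gives $x_k\to x_*$.

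2) *A first rate.* By (6), (8) and (19), there is $a\in(0,1]$ such that

$$0\le E_{k+1}\le(1-a\omega_k)E_k+\nu\exp(-\sqrt k).$$

For large $K$, the interval $[K/2,K)$ contains at least $K/4$ indices of $\mathcal K$, and each of them has $\omega_k\ge K^{-1/8}$. Therefore

$$E_K\le C\exp(-aK^{7/8}/4)+\nu\sum_{k\ge K/2}\exp(-\sqrt k)\le C\exp(-\sqrt K/2).$$

Using (6) and (19) once more, we obtain

$$\|e_k\|^2+\omega_kR_k^2\le C\exp(-\sqrt k/2).$$

Call $k$ *regular* if $\omega_k\ge\exp(-\sqrt k/4)$. For regular $k$ we have $R_k^2\le C\exp(-\sqrt k/4)$. By (7), there is $a'>0$ such that

$$R_k+\|Y_{k+1}-Y_*\|+\|e_k\|+\|e_{k+1}\|\le C\exp(-a'\sqrt k)\qquad(k\text{ regular}).\tag{26}$$

Put $G_k=H+c_kP_*$. The maps $\nabla^2_{xx}L$ and $P$ are Lipschitz near $(x_*,Y_*)$, and $c_k\le\ell_k$. Hence

$$\|y_k+c_kP(x_k,Z_{k+1})s_k-G_ks_k\|\le\eta_k\|s_k\|\qquad(k\text{ regular}),\tag{27}$$

where the sequence $\eta_k=C\ell_k\exp(-a'\sqrt k)$ is summable.

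3) *The sequence $\{S_k\}$ is bounded.* Suppose that $S_k\to\infty$, so that $c_k\to\infty$. By (5),

$$\kappa I\preceq G_k\preceq\Lambda_kI,\qquad\Lambda_k=(1+\|H\|)c_k.$$

Let $\chi_k=\chi_{G_k}(s_k,M_ks_k)$.

Suppose first that $k$ is regular. Since $\kappa-\eta_k\ge\kappa/2\ge1/c_k$, inequality (27) gives $\gamma_k=0$ and $s_k^Tu_k\ge\frac\kappa2\|s_k\|^2$. We apply (12) to $u_k$ and to $M_ks_k$, and obtain

$$\chi_{G_k}(s_k,u_k)\le C\eta_k^2,\qquad\tau_k\le2\eta_k^2+72\Lambda_k^2\chi_k .$$

Suppose now that $k$ is not regular. The multiplier $Y_{k+1}$ may then be far from $Y_*$. Still, (12) and (23) give $\chi_{G_k}(s_k,u_k)\le Cc_k^3\le C\ell_k^3$, whereas (13) gives $\chi_k\ge\sqrt k/4-C\log\ell_k$. Consequently

$$\chi_{G_k}(s_k,u_k)\le\chi_k/2,\qquad\tau_k\le1\le\chi_k .$$

In both cases, (11) yields

$$\Psi_{G_k}(M_{k+1})\le\Psi_{G_k}(M_k)-\tfrac25\chi_k+C\eta_k^2 .$$

Since $G_{k+1}\succeq G_k$, we also have

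$$\Psi_{G_{k+1}}(M_{k+1})\le\Psi_{G_k}(M_{k+1})+\log\det G_{k+1}-\log\det G_k .$$

We sum these two inequalities from a large index $k_1$ to $K-1$. As $\Psi\ge0$, this gives $\sum_{k_1\le k<K}\chi_k\le C(1+\log c_K)$. The bounds on $\tau_k$ then imply

$$S_K\le Cc_K^2(1+\log c_K).$$

This is impossible, because $c_K=\log(3+S_K)$ and $S_K\to\infty$.

4) *The Dennis–Moré condition* [10]. We now know that $\{c_k\}$ is bounded and $\tau_k\to0$. So, for large $k$,

$$\gamma_k=0,\qquad \|u_k-M_ks_k\|=o(\|s_k\|).$$

By (23), $q_k$ is bounded away from zero and $t_k$ is bounded. Hence $\omega_k$ is bounded away from zero, and every large $k$ is regular. By (18), $\alpha_k\ge\bar\alpha$ for some $\bar\alpha>0$.

From (26) we get $R_k\to0$ and $Y_{k+1}\to Y_*$. Thus (22) holds along the whole sequence, and $\|d_k\|\le R_k/q_k\to0$. From (27) we get

$$\|(M_k-H-c_kP_*)d_k\|=o(\|d_k\|).\tag{28}$$

Moreover $|Y_{k+1}|<\sigma$, so $(d_k,Y_{k+1})$ is a KKT pair of $(T_k)$.

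5) *Proof of (25).* Write $e=e_k$, $d=d_k$ and $(Z,\lambda)=Y_{k+1}$. Let $z=e+d$ and $N=\|e\|+\|z\|$. Expansions at $x_k$ give

$$\mathcal A_k(d)=\mathcal A(x_*)+D\mathcal A(x_k)z+O(\|e\|^2),\qquad0=h_k(d)=\nabla h(x_k)z+O(\|e\|^2).\tag{29}$$

Since $Z\mathcal A_k(d)=0$ and $\mathcal A(x_*)Z_*=0$,

$$Z_*\mathcal A_k(d)Z_*=(Z_*-Z)\big(\mathcal A_k(d)-\mathcal A(x_*)\big)Z_*=o(N).$$

With (29), this shows that $Z_*(D\mathcal A(x_*)z)Z_*=o(N)$ and $\nabla h(x_*)z=o(N)$. Hence $z^TP_*z=o(N^2)$, and so $P_*z=o(N)$.

Multiplying (16a) by $z$, we have

$$0=z^T\nabla_xL(x_k,Y_*)+z^TM_kd+(\lambda-\lambda_*)^T\nabla h(x_k)z+Tr\big((Z-Z_*)D\mathcal A(x_k)z\big).$$

The first term is $z^THe+o(N^2)$. The second is $z^THd+o(N^2)$, by (28) and $P_*z=o(N)$. The third is $o(N^2)$, by (29). By (29) and complementarity, the fourth equals

$$-Tr(Z\mathcal A(x_*))-Tr(Z_*\mathcal A_k(d))+o(N^2),$$

and both traces are nonpositive. It follows that $z^THz\le o(N^2)$. By (5),

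$$\kappa\|z\|^2\le z^THz+c_*z^TP_*z\le o(N^2),$$

which is (25).

6) *Unit steps.* By (25),

$$\|e_{k+1}\|\le(1-\alpha_k)\|e_k\|+\alpha_k\|e_k+d_k\|\le(1-\bar\alpha/2)\|e_k\|.$$

Thus $\|d_k\|\le2\|e_k\|$ tends to zero at a geometric rate. If $\nu>0$, then $C\|d_k\|^2\le\nu\exp(-\sqrt k)$ for large $k$, and (18) gives $\alpha_k=1$. ■
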